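# Encoders and Decoders Are Incomparable: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer can predict the next token with a causal mask, as a decoder, or by rereading each prefix without a mask, as an encoder. Ewer et al. (2025) compared the two in a pair of theorems: some decoder is reproduced by no encoder, and some encoder is reproduced by no decoder whose first two positional embeddings differ. How little is needed to prove this? We prove both theorems in full, the first by evaluating a linear map at one point and the second by setting every weight to zero. In a separate argument, we remove the condition on positional embeddings for decoders with ReLU MLPs.

## 1. Introduction

Language models are usually decoder-only Transformers (Vaswani et al., 2017), in which the state of a token is fixed before the next token arrives. Encoder-only next token prediction (ENTP), introduced by Ewer et al. (2025), instead recomputes every state with full attention at each step.

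One might expect the extra computation to let an encoder imitate any decoder. The main theoretical result of Ewer et al., the two theorems of their Section 4, says that exact imitation can fail in either direction. This note gives simpler proofs of both theorems. Their conditional analysis of the Count3 task is a separate matter and is not treated here. Our findings are as follows.

**A Decoder that No Encoder Reproduces.** Whatever its positional embeddings, an encoder confuses two inputs whose difference is $(v,-v,0)$. Two layers of causal averaging form a linear map that sends this difference to $v/3$. That is the whole argument.

**An Encoder that No Decoder with $p_1\ne p_2$ Reproduces.** A decoder with positional embeddings $p_1,p_2$ sees the input $(p_2,p_1)$ as one vector repeated twice. It therefore cannot compute even the identity map.

**Decoders with Arbitrary Positional Embeddings.** The original theorem leaves open the case $p_1=p_2$, which includes all position-free decoders. We give a two-layer encoder that no decoder with ReLU MLPs reproduces, at any depth and with any positional embeddings. The two short proofs do not depend on this addition.

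## 2. Related Work

**Order Sensitivity of Transformers.** Permutation equivariance of unmasked attention is standard (Lee et al., 2019; Yun et al., 2020), and so is the fact that a causal mask breaks it (Irie et al., 2019; Tsai et al., 2019). Irie (2025) explains the latter by running two causal layers on $(a,b,c)$ and $(b,a,c)$. This alone does not rule out an encoder that has positional embeddings.

The closest work is Ewer et al. (2025), whose proofs are the only earlier ones we know for the two theorems. The averaging decoder used below is theirs. They also use both symmetries of Section 3, and they offset inputs against positional embeddings to make two tokens *equal*. Our changes are to use the offset to *exchange* two tokens, so that linearity finishes the first proof, and to replace their encoder by the identity in the second.

**Expressive Power of Transformers.** Chen et al. (2025) use communication complexity to separate the sizes of finite-precision encoders and decoders on a composition task. Merrill and Sabharwal (2025) simulate unmasked averaging-hard attention by masked attention when padding tokens are allowed. Dooley et al. (2026) obtain limitations of real-valued Transformers from VC dimension. Our setting is exact equality on real inputs, without padding and with no depth bound on the competing model.

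Section 5 combines two familiar techniques. One is counting the linear pieces of a ReLU network (Montúfar et al., 2014; Telgarsky, 2016). The other is freezing the branches of a computation to obtain an analytic function; see Lin and Myrisiotis (2026) for a recent use with Transformers and for its history.

## 3. Preliminaries

**Encoders and Decoders.** We use the model in which Ewer et al. prove their theorems: one attention head, skip connections, and no normalization or score scaling. Each of the $L$ layers updates the states $h_1,\dots,h_n\in\mathbb R^D$ in two steps, each applied to all positions at once:

$$
h_i\leftarrow h_i+\sum_j a_{ij}\mathbf W_Vh_j,
\qquad\text{then}\qquad
h_i\leftarrow h_i+\operatorname{MLP}(h_i).
$$

The weights $a_{ij}$ are proportional to $\exp\langle \mathbf W_Qh_i,\mathbf W_Kh_j\rangle$ and sum to one over $j$. The index $j$ ranges over all positions in an encoder $\mathcal E$, and over $j\le i$ in a decoder $\mathcal D$.

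The initial states are $h_i=x_i+p_i$, where $x_i$ is the input and $p_i$ is the positional embedding. A tilde, as in $\widetilde{\mathcal E}$ or $\widetilde{\mathcal D}$, marks a *position-free* model, with all $p_i=0$.

**Causal Models.** For a model $\mathcal M$ of either kind, let $f_{\mathcal M}(x_1,\dots,x_n)$ be the final state at position $n$. Its predictions along a sequence are

$$
\mathcal T_{\mathcal M}(x_1,\dots,x_n)=\big(f_{\mathcal M}(x_1),\ f_{\mathcal M}(x_1,x_2),\ \dots,\ f_{\mathcal M}(x_1,\dots,x_n)\big).
$$

**Two Symmetries.** Every position-free encoder satisfies

$$
f_{\widetilde{\mathcal E}}(a,b,c)=f_{\widetilde{\mathcal E}}(b,a,c). \tag{1}
$$

Indeed, all positions use the same parameters and attend to all positions. Exchanging the first two states before a step therefore just exchanges the first two states after it.

Every position-free decoder satisfies

$$
f_{\widetilde{\mathcal D}}(c)=f_{\widetilde{\mathcal D}}(c,c). \tag{2}
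$$

Indeed, if all states equal $h$, attention turns each into $h+\mathbf W_Vh$, whatever the length. The MLP then treats them all alike.

## 4. Expressive Power of Encoders vs. Decoders

The following are the two theorems of Ewer et al., with their hypotheses and conclusions unchanged.

**Theorem 4.1.** *Let $L\ge2$ and $D\ge1$. Some position-free decoder $\widetilde{\mathcal D}$ with $L$ layers and embedding dimension $D$ has the following property: for every encoder $\mathcal E$, the maps $\mathcal T_{\widetilde{\mathcal D}}$ and $\mathcal T_{\mathcal E}$ differ on some sequence over $\mathbb R^D$.*

**Theorem 4.2.** *Let $L\ge2$ and $D\ge1$. Some position-free encoder $\widetilde{\mathcal E}$ with $L$ layers and embedding dimension $D$ has the following property: for every decoder $\mathcal D$ with $p_1\ne p_2$, the maps $\mathcal T_{\widetilde{\mathcal E}}$ and $\mathcal T_{\mathcal D}$ differ on some sequence over $\mathbb R^D$.*

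Informally, adding positional embeddings is only a translation of the input, so it moves the symmetries (1) and (2) without removing them. The complete proofs are in Appendices A.2 and A.3. They allow the competing model any depth and any position-wise functions as its MLPs. Table 1 shows which steps have been eliminated.

*Table 1. Ingredients of the proofs.*

| | Ewer et al. | This note |
|---|---|---|
| 4.1: calculation | General formulas for three outputs, then two consequences of them | One evaluation, at $(v,-v,0)$ |
| 4.1: facts about encoders | Exchange symmetry and repetition symmetry | Exchange symmetry |
| 4.1: argument | Deduce $p_1\ne p_2$, then contradict this on new inputs | One explicit pair of inputs, for any $p_1,p_2$ |
| 4.2: construction | Two layers of input-dependent attention | All parameters zero |
| 4.2: calculation | Positivity of coefficients through both layers | None |

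The short proofs also clarify what the theorems say. The first yields an error of at least $\|v\|/6$ with $v$ arbitrary, so no encoder stays within bounded distance of the averaging decoder on all inputs of length three.

The second uses the identity map, which a position-free decoder also computes. Theorem 4.2 thus follows from the condition $p_1\ne p_2$ alone, with no role for the mask. The next section gives a separation that does come from the mask.

> **Finding 1:** *Each of the two theorems follows from a single symmetry and an explicit test on at most three tokens.*

## 5. Task-Specific Analysis with Hinge

Let $\bar x=\frac1n\sum_i x_i$ and $r_i=\operatorname{ReLU}(x_i+\bar x)$, with ReLU applied coordinatewise. Define

$$
\operatorname{Hinge}(x_1,\dots,x_n)=r_n+\frac1n\sum_{i=1}^n r_i .
$$

In an encoder, moving the last token can switch a ReLU at every position. In a decoder, it can switch only those at the last position. To exploit this we use the identity theorem: *a real-analytic function on $\mathbb R$ with infinitely many zeros in a bounded interval is identically zero* (Krantz and Parks, 2002, Chapter 1).

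**Lemma 5.1.** *Let $\mathcal D$ be a decoder with arbitrary positional embeddings, whose MLPs are ReLU networks with $N$ ReLU units in total. If $f_{\mathcal D}=\operatorname{Hinge}$ on all sequences of length $n$, then $n\le 2^N$.*

*Proof.* Let $e$ be the first standard basis vector. For $t\in\mathbb R$, take

$$
x_i=-ie\quad(i<n),\qquad x_n=\Big(nt+\tbinom n2\Big)e,
$$

so that $\bar x=te$. For $t>0$, the first coordinate of Hinge is

$$
\frac{n+1}{n}\Big((n+1)t+\tbinom n2\Big)+\frac1n\sum_{i=1}^{n-1}\operatorname{ReLU}(t-i).
$$

On the interval $(k,k+1)$, for $k=0,\dots,n-1$, this equals an affine function $\ell_k$ of slope $((n+1)^2+k)/n$. These $n$ affine functions are distinct.

Because of the mask, the decoder's states at positions $i<n$ do not depend on $t$. For each set $S$ of ReLU units, modify the computation at position $n$ only: replace the units in $S$ by the identity and the others by zero. Let $g_S(t)$ be the first coordinate of the resulting output.

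The function $g_S$ is built from $t$ and constants by sums, products, exponentials, and division by softmax denominators, which are always positive. Hence it is real-analytic on all of $\mathbb R$. At each $t$, the first coordinate of the true output equals $g_S(t)$, where $S$ is the set of units receiving a positive input at position $n$. For that $S$, the modification changes no intermediate value.

There are only $2^N$ sets $S$. So for each $k$, some $S_k$ satisfies $g_{S_k}(t)=\ell_k(t)$ for infinitely many $t\in(k,k+1)$. By the identity theorem, $g_{S_k}=\ell_k$ on $\mathbb R$. The sets $S_0,\dots,S_{n-1}$ are therefore distinct, and $n\le2^N$. ∎

**Lemma 5.2.** *For all $L\ge2$ and $D\ge1$, some position-free encoder with $L$ layers, embedding dimension $D$ and ReLU MLPs computes Hinge at every length.*

The construction is in Appendix A.4. Taking $n=2^N+1$ in Lemma 5.1 now gives the following.

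**Corollary 5.3.** *For decoders with ReLU MLPs, Theorem 4.2 holds without the condition $p_1\ne p_2$.*

> **Finding 2:** *Two encoder layers compute Hinge. No ReLU decoder computes it at every length, with or without positional embeddings.*

## 6. Discussion

Both expressivity theorems of Ewer et al. have proofs of a few lines. Together, Theorem 4.1 and Corollary 5.3 show that ReLU encoders and ReLU decoders express incomparable classes of causal functions, with no restriction on their additive positional embeddings.

Like the original theorems, these results treat all of $\mathbb R^D$ as the vocabulary. They do not address finite vocabularies, approximation on a fixed bounded domain, or learning. An approximate version of Lemma 5.1 would be a natural next step.

## Impact Statement

This note is mathematical and introduces no trained models or data. We foresee no direct societal effects.

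## Appendix A. Notation and Deferred Proofs

### A.1. Notation

We write $\mathbf W_V^\ell$ for the value matrix of layer $\ell$ and $\mathbf I$ for the identity matrix. Zero query and key matrices give uniform attention. Because of the skip connections, a layer whose parameters are all zero leaves the states unchanged.

### A.2. Proof of Theorem 4.1

Set $\mathbf W_V^1=\mathbf W_V^2=\mathbf I$ and all other parameters of $\widetilde{\mathcal D}$ to zero. Each of the first two layers adds the running mean to every state, so $f_{\widetilde{\mathcal D}}$ is linear at each length. Fix $v\ne0$. The two layers send

$$
(v,-v,0)\ \mapsto\ (2v,-v,0)\ \mapsto\ (4v,-v/2,\ v/3).
$$

Given any encoder $\mathcal E$, with positional embeddings $p_i$, let

$$
x=(v-p_1,\ -p_2,\ 0),\qquad x'=(-p_1,\ v-p_2,\ 0).
$$

The encoder's initial states are $(v,0,p_3)$ and $(0,v,p_3)$, so $f_{\mathcal E}(x)=f_{\mathcal E}(x')$ by (1). But

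$$
f_{\widetilde{\mathcal D}}(x)-f_{\widetilde{\mathcal D}}(x')=f_{\widetilde{\mathcal D}}(v,-v,0)=v/3 .
$$

Hence on $x$ or on $x'$, the last outputs of the two models differ by at least $\|v\|/6>0$. ∎

### A.3. Proof of Theorem 4.2

Set all parameters of $\widetilde{\mathcal E}$ to zero, so that $\mathcal T_{\widetilde{\mathcal E}}$ is the identity. Given a decoder $\mathcal D$ with $p_1\ne p_2$, take the input $(p_2,p_1)$. Both initial states of the decoder equal $p_1+p_2$, so its two outputs are equal by (2). The encoder's two outputs, $p_2$ and $p_1$, are different. ∎

### A.4. Proof of Lemma 5.2

Set $\mathbf W_V^1=\mathbf W_V^2=\mathbf I$, let the first MLP be $h\mapsto\operatorname{ReLU}(-h)$, and set all other parameters to zero. The first attention step produces $x_i+\bar x$ at position $i$. Since $h+\operatorname{ReLU}(-h)=\operatorname{ReLU}(h)$, the first MLP step turns this into $r_i$. The second attention step produces $r_n+\frac1n\sum_i r_i$ at position $n$, and the remaining steps change nothing. ∎
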